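# Certifying Equal Opportunity for Personalized Interventions: Impossibility and Optimal Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that target scarce interventions by predicted benefit are expected to reach those who would benefit at equal rates in every group. Since benefit compares potential outcomes, these rates can generally only be bounded. We determine which policies can be *certified* to meet the requirement, meaning that they meet it under every joint distribution compatible with the data. We first prove that, for any event involving any number of potential outcomes, the width of its sharp bounds is between 2/3 and 2 times its distance from the events that involve one potential outcome. Both constants are optimal. We deduce that whenever merit depends on more than one potential outcome, certifiable policies are close to a uniform lottery. Assuming monotonicity does not prevent this if the assumption may fail for a fixed fraction of people. We then show that the best certifiable policy is an explicit lottery with four tiers per group. Finally, we learn such a policy from trial data, with a finite-sample certificate and minimax-optimal regret.

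## 1 Introduction

Job training, housing assistance and preventive care are increasingly allocated by estimated treatment effects. A natural fairness requirement, adapting equal opportunity [7], is that a person who would be helped should have the same chance of being served whatever their group. Kallus and Zhou [13] showed that this true positive rate (TPR) is not identified even in a randomized trial. They identified it under monotone treatment response, bounded it when monotonicity is relaxed, and suggested that disparities could be corrected by adjustments such as group-specific thresholds.

Their bounds assess a given policy. An agency also needs to know whether it can *build* a personalized policy that is guaranteed to be fair, and what the guarantee costs. If the cost is high, it needs to know whether another definition of who merits service would do better.

In this paper we answer these questions. Call an event *single-world* if it involves only one potential outcome. We show that an event has a nearly identified probability if and only if its distance $\delta$ from the single-world events is small (Theorem 1). Now let the agency adopt any identifying assumption, but allow it to fail for a fraction $B$ of people. Then every policy $z$ with worst-case TPR disparity $\Delta(z)$ satisfies

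$$\mathbb E\big[\delta\,|z-c|\big]\le 3\Delta(z)/B$$

for some constant probability of service $c$ (Theorem 2). So guaranteed fairness limits how much a policy can personalize, however benefit is defined.

We go on to find the welfare-maximizing policy at any tolerance $\varepsilon$ (Theorem 3). It can be learned from $n$ observations with regret of order $\min\{\varepsilon,\sqrt{\varepsilon d/n}\}$, where $d$ measures the complexity of the policy class. This rate cannot be improved (Theorems 4 and 5).

## 2 Problem Setup

Each individual has:

- features $W=(X,A)$, where $A$ ranges over a finite set $\mathcal A$ of at least two groups, each of positive probability;
- a trial arm $T\in\{0,\dots,K-1\}$, where $0$ is no intervention;
- potential outcomes $Y(0),\dots,Y(K-1)$ in a finite set $\mathcal Y\subset[0,1]$, of which we see $Y=Y(T)$.

We assume ignorability and overlap, so the law of each $Y(k)$ given $W$ is identified. Let $\Pi(W)$ be the set of couplings of these $K$ laws. The agency's assumptions single out a nonempty compact convex set $\Gamma(W)\subseteq\Pi(W)$, measurable in $W$. A *world* is a measurable choice $\gamma_W\in\Gamma(W)$. All worlds give the same distribution of the data. We write $\mathbb E_a$ for expectation given $A=a$.

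A *merit event* $M\subseteq\mathcal Y^K$ says who has a claim to service. Examples are responders, $\{y_1>y_0\}$, people helped by at least one program, and any principal stratum. In a given world, the probability of merit is $q=\gamma_W(M)$. Define

$$l=\min_{\gamma\in\Gamma(W)}\gamma(M),\qquad u=\max_{\gamma\in\Gamma(W)}\gamma(M),\qquad w=u-l .$$

By measurable selection and convexity, the possible $q$ are exactly the measurable functions with $l\le q\le u$. We assume $\mathbb E_a u>0$ for all $a$. TPRs are compared only in worlds where $\mathbb E_aq>0$ for all $a$.

A *policy* serves an individual with probability $z=z(W)\in[0,1]$, using an independent coin. Let $Z$ indicate service. Then

$$\mathrm{TPR}_a(z;q)=\mathbb P(Z=1\mid M,A=a)=\frac{\mathbb E_a[qz]}{\mathbb E_a[q]},\qquad 
\Delta(z)=\sup_q\max_{a,a'}\big\{\mathrm{TPR}_a(z;q)-\mathrm{TPR}_{a'}(z;q)\big\}.$$

We call $z$ *$\varepsilon$-certifiable* if $\Delta(z)\le\varepsilon$.

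Those served receive an arm $k(W)\neq0$ given by a fixed rule, with conditional effect $\tau=\mathbb E[Y(k(W))-Y(0)\mid W]$. The program fills slots for a fraction $b\in(0,1)$ of the population. The gain over a uniform lottery and the best certifiable gain are

$$g(z)=\mathbb E[\tau(z-b)],\qquad G(\varepsilon)=\sup\{g(z):\mathbb Ez=b,\ \Delta(z)\le\varepsilon\}.$$

Thus $G(1)$ is the gain from unconstrained targeting.

### 2.1 Interpreting the Set of Worlds

In the model of [13], treatment and outcome are binary, $M=\{y_1>y_0\}$, and the conditional probability of harm is at most $B$. With $\mu_k=\mathbb E[Y(k)\mid W]$, this gives

$$l=\max(0,\tau),\qquad u=\min(\mu_1,\,1-\mu_0,\,\tau+B).\tag{1}$$

More generally, an agency may favor one coupling without being certain of it.

**Assumption 1** ($B$-doubt). For some $B\in(0,1]$ and some $\gamma^0_W\in\Pi(W)$, we have $\Gamma(W)\supseteq(1-B)\gamma_W^0+B\,\Pi(W)$.

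The coupling $\gamma^0$ may encode monotonicity, rank invariance, independence or any copula. The case $B=1$ assumes nothing. Model (1) satisfies Assumption 1 when $\tau\ge0$ and $B>0$.

## 3 Related Work

Imai and Jiang [8] require parity within all principal strata. They treat evaluation and learning under monotonicity, and call for algorithms that achieve the criterion. Plečko and Bareinboim [19] show that it is not identified. Coston et al. [5] instead condition on $Y(0)$ alone. Our results show that single-world criteria like theirs are essentially the only event-based criteria that avoid the obstruction.

Koch and Imai [16] prove that a counterfactual risk is identified for all distributions exactly when the loss is additive in the potential outcomes. Theorem 1 is a sharp quantitative counterpart for events, valid at each fixed choice of marginals. It is modeled on the Friedgut–Kalai–Naor theorem [6], which says that nearly additive Boolean functions nearly depend on one coordinate. That theorem and its extensions fix a product measure, and for general marginals they involve the variance of the function [20]. Ours concerns all couplings and has no such factor.

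When error rates are identified, optimal equal-opportunity rules are thresholds [4, 7]. Worst-case constraints on harm also lead to thresholds [11]. Randomization has been recommended on grounds of minimax regret [17] and of individual claims [9]. Nilforoshan et al. [18] show that path-specific fairness can force a lottery, through counterfactual changes of the protected attribute in a given causal model. Here the cause is lack of identification. Our Proposition 3 parallels the base-rate impossibility results of [3, 15].

For learning, we borrow two ideas. Dual solutions give valid bounds even when they are poorly estimated [10, 12], and constraints can be enforced through confidence bounds [21].

## 4 Identifiability of Merit

We first ask which definitions of merit have narrow bounds. Fix $K$ marginal laws, with set of couplings $\Pi$. In this section they may live on arbitrary Polish spaces, and $M$ may be any Borel set. A single-world event has the form $S=\{y:y_k\in V\}$, which includes the empty and sure events. Define

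$$\omega(M)=\sup_{\gamma\in\Pi}\gamma(M)-\inf_{\gamma\in\Pi}\gamma(M),\qquad
\delta(M)=\inf_{S\text{ single-world}}\ \sup_{\gamma\in\Pi}\gamma(M\triangle S).$$

**Theorem 1.** For every $K$, all marginals and every event $M$,

$$\tfrac23\,\delta(M)\le\omega(M)\le2\,\delta(M).$$

Neither constant can be improved.

The substance is in the left inequality. If the bounds on $M$ are narrow, then one single-world event approximates $M$ under every coupling at once. The proof traps $1_M$ between two additive functions and uses integrality to show that $1_M$ is exactly additive wherever they are close. Equality holds for the majority of three fair bits. All proofs are in Appendix A.

From now on, $\delta=\delta(W)$ is computed from the conditional marginals. If $M$ is not single-world, then

$$\delta(W)\ge\min_{k,\,y\in\mathcal Y}\mathbb P(Y(k)=y\mid W),\tag{2}$$

because each $M\triangle S$ contains a point, and some coupling gives that point at least this mass. For binary responders, $\delta=\min(\mu_0,1-\mu_0,\mu_1,1-\mu_1)$. This is small only when the features predict one potential outcome almost perfectly.

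## 5 Certifiable Policies Are Close to Lotteries

For a bounded function $v$ of $W$, let $C_a(v)=\mathbb E_a[\max(uv,lv)]$. An *$\varepsilon$-certificate* for $z$ is a family of windows $[s_a,t_a]$ such that

$$C_a(z-t_a)\le0,\qquad C_a(s_a-z)\le0,\qquad t_a-s_{a'}\le\varepsilon\quad(a\ne a').\tag{3}$$

**Proposition 1.** The first two inequalities in (3) hold if and only if $\mathrm{TPR}_a\in[s_a,t_a]$ in every world. They imply

$$\mathbb E_a\big[w\cdot\operatorname{dist}(z,[s_a,t_a])\big]\le(t_a-s_a)\,\mathbb E_a l,\tag{4}$$

with equality when $s_a,t_a$ are the sharp bounds on $\mathrm{TPR}_a$. A policy is $\varepsilon$-certifiable if and only if it has an $\varepsilon$-certificate.

So a narrow interval for the TPR forces the probabilities of service themselves to lie near that interval. Combining this with Theorem 1 gives our main result.

**Theorem 2.** Let $M$ be any merit event and $z$ any policy.

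(i) There is $c\in[0,1]$ with $\mathbb E[w|z-c|]\le\Delta(z)\,\mathbb E[l+u]\le2\Delta(z)$.

(ii) Under Assumption 1, the same $c$ satisfies $\mathbb E[\delta|z-c|]\le3\Delta(z)/B$.

(iii) Conversely, suppose $\mathbb E_al>0$ for all $a$, and $z$ has disparity at most $\varepsilon$ in one world. Then $\Delta(z)\le\varepsilon+4\max_a\mathbb E_a\delta/\mathbb E_al$.

**Corollary 1** (Dichotomy). Suppose Assumption 1 holds and the conditional marginals have full support almost surely. If $M$ is single-world, all TPRs are identified. Otherwise, the only policies with $\Delta(z)=0$ are almost surely constant.

The same conclusion applies to true negative rates and to principal fairness, by taking $M$ to be the complement or a stratum.

**Corollary 2** (Price of certification). The function $G$ is concave. If $w\ge\kappa>0$, then

$$\varepsilon\, G(1)\le G(\varepsilon)\le4\varepsilon/\kappa\qquad(0\le\varepsilon\le1).$$

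Moreover, every deterministic policy with $\mathbb Ez=b$ has $\Delta(z)\ge\kappa\min(b,1-b)/2$.

Thus no choice of group-specific thresholds, applied deterministically to any score, can be certified at a small tolerance. This remains true when the features are continuous.

### 5.1 Certification under Shared Dependence

One might attribute Theorem 2 to worlds that couple outcomes differently in different groups. The obstruction persists even when the groups are known to be identical given $X$. Take two groups. Let $f_a$ be the density of $X$ in group $a$ with respect to a common measure, and let $\pi_a=\mathbb E_a[l+u]/2$.

**Proposition 2.** Suppose $\Gamma$ depends only on $X$, and $z$ has disparity at most $\varepsilon$ in every world that depends only on $X$. Put $\nu=\int w\,|f_1/\pi_1-f_2/\pi_2|$. Then $\nu\,\mathbb E[w|z-c|]\le200\,\varepsilon$ for some $c$.

If $w>0$, then $\nu>0$ unless $X$ is independent of $A$.

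For binary responders, even a single unknown scalar can remove the gain from targeting.

**Proposition 3.** In model (1) with two groups, suppose $\tau\ge0$ and $0<B\le\min(\mu_0,1-\mu_1)$. Suppose the average effects $\bar\tau_a=\mathbb E_a\tau$ are positive and unequal. Consider the three worlds in which everyone has the same probability of harm, equal to $0$, $B/2$ or $B$. If $\mathbb Ez=b$ and $z$ has disparity at most $\varepsilon$ in each, then $|g(z)|\le C\varepsilon$, where $C$ depends only on $\bar\tau_1,\bar\tau_2,B$.

## 6 Optimal Certifiable Policies

We next show how a positive tolerance is best used.

**Theorem 3.** Suppose $\mathbb E_al>0$ for all $a$. Then $G(\varepsilon)$ is attained. Let $z^*$ be any maximizer, with sharp TPR bounds $[s_a,t_a]$. There is a price $\theta$ such that each group with $s_a<t_a$ has multipliers $\theta_a^+,\theta_a^-\ge0$ for which, almost surely in that group,

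$$z^*=\begin{cases}1,& R>\theta_a^+w,\\ t_a,&0<R<\theta_a^+w,\\ s_a,&-\theta_a^-w<R<0,\\ 0,&R<-\theta_a^-w,\end{cases}
\qquad R=\tau-\theta-(\theta_a^+-\theta_a^-)\,l .$$

In a group with $s_a=t_a$, we have $z^*=s_a$ almost surely where $w>0$. If the law of $W$ is atomless, some maximizer takes only the values $0,s_a,t_a,1$ in each group $a$.

The policy decides outright when the adjusted benefit $R$ is large relative to the ambiguity $w$. Otherwise it uses one of two lotteries. Their winning probabilities are the endpoints of the policy's own identified interval for the TPR.

### 6.1 Learning from a Trial

The frontier $G$ limits all valid procedures, including randomized ones, at every sample size.

**Proposition 4.** Suppose a procedure returns $\hat z$ with $\mathbb E_W\hat z=b$. Suppose that in each world its disparity is at most $\varepsilon$ with probability at least $1-\alpha$. Then its expected gain is at most $G(\varepsilon+\alpha)$.

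We now approach this frontier using $n$ independent observations. We take the law of $W$ as known, as when the agency has its applicant roll. We also assume there are $J$ observable *scores* $\xi,\{U_r\},\{L_r\}$, bounded in absolute value by $H\ge1$, with one $L_r$ equal to zero, such that

$$\tau=\mathbb E[\xi\mid W],\qquad u=\min_r\mathbb E[U_r\mid W],\qquad l=\max_r\mathbb E[L_r\mid W].$$

Such scores exist when propensities are known and bounded away from zero, and $\Gamma$ is $\Pi$ cut by finitely many fixed linear inequalities. In that case linear programming duality writes $u$ and $l$ as the minimum and maximum of finitely many fixed affine functions of the marginals, as in (1). Inverse propensity weighting turns each function into a score.

Let $\mathcal H$ be a finite family of partitions of the feature space. Each has at most $N$ cells, and each cell lies within a group. The partitions may be fitted on separate data. For a cell $j$ of $h\in\mathcal H$, with indicator $1_j$, set

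$$\tau_j=\mathbb E[\xi1_j],\qquad u_j=\min_r\mathbb E[U_r1_j],\qquad l_j=\max_r\mathbb E[L_r1_j].$$

For $v$ constant on cells, define

$$C_{a,h}(v)=\sum_{j\subseteq\{A=a\}}\max(u_jv_j,l_jv_j),\qquad
\rho(v)=3H\Big(\|v\|_{L^2}\sqrt{d/n}+\|v\|_\infty\, d/n\Big),$$

where $d=N\log(5J)+\log(2|\mathcal H|/\alpha)$. Hats denote sample versions. We choose $h$, a policy $\hat z$ constant on its cells, and $s_a,t_a\in[-1,2]$ by solving

$$\begin{aligned}\max\ \ &\textstyle\sum_j\hat\tau_j(z_j-b)-\rho(z-b)\\
\text{s.t.}\ \ &\hat C_{a,h}(z-t_a)+\rho(z-t_a)\le0,\qquad \hat C_{a,h}(s_a-z)+\rho(s_a-z)\le0,\\
&\mathbb Ez=b,\qquad t_a-s_{a'}\le\varepsilon\quad(a\ne a').\end{aligned}\tag{5}$$

For each $h$ this is a second-order cone program. It is always feasible, since we may take $z=s_a=t_a=b$.

Let $G_h(\varepsilon)$ be the value of (5) for a fixed $h$, with population quantities and $\rho=0$. It equals $G(\varepsilon)$ when $W$ is finitely valued and $h$ is the finest partition. Let $\lambda_h=\min_a\sum_{j\subseteq\{A=a\}}l_j$.

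**Theorem 4.** Let $\varepsilon\in(0,1]$. The following hold on an event of probability at least $1-\alpha$.

(i) With no further conditions, $\Delta(\hat z)\le\varepsilon$ and $g(\hat z)\ge0$.

(ii) If $w\ge\kappa>0$, then for every $h\in\mathcal H$ with $\lambda_h>0$,

$$G_h(\varepsilon)-g(\hat z)\le\frac{162H}{\kappa^{3/2}\lambda_h}\min\Big\{\varepsilon,\sqrt{\varepsilon d/n}\Big\}.$$

(iii) Suppose $\mathbb E_al>0$ for all $a$. Suppose $\mathcal H=\{h_n\}$, where the $h_n$ are nested and generate $\sigma(W)$, and $d/n\to0$. Then $g(\hat z)\ge G(\varepsilon)-o(1)$.

Letting $\alpha\to0$ slowly, part (iii) and Proposition 4 show that $G(\varepsilon)$ is exactly the limiting gain of the best valid procedure. By part (ii), regret falls to any fixed fraction of $\varepsilon$ after order $d/\varepsilon$ observations, whereas estimating a generic TPR to accuracy $\varepsilon$ takes order $1/\varepsilon^2$. The saving comes from Theorem 2: certifiable policies are nearly constant, so their certificates have small variance.

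**Theorem 5.** Let $m,n\ge1$ and $\varepsilon\in(0,1]$. There is a family of binary responder problems with a common law of $W$ on $N=4m+2$ points and with $\Gamma=\Pi$, $b=1/2$, $\kappa=1/4$, $H=2$, and $\lambda_h=1/8$ for the finest partition, with the following property. For any procedure respecting the budget, some member of the family has

$$G(\varepsilon)-g(\hat z)\ge\tfrac1{256}\min\Big\{\varepsilon,\sqrt{\varepsilon m/n}\Big\}$$

with probability at least $2/7$.

For fixed $\alpha<2/7$, Theorem 4(ii) is therefore optimal jointly in $\varepsilon$, $N$ and $n$.

## 7 Case Study: Personalized Job Training

For the French experiment of [1], Kallus and Zhou [13] report an average effect of $0.023$. We use only this figure, as an illustration. Suppose $\tau\ge0$ and $B\le\min(\mu_0,1-\mu_1)$, so that $l=\tau$ and $w=B$. Theorem 2(i) gives $\mathbb E|z-c|\le(1+0.046/B)\,\Delta(z)$, with the following consequences.

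| Allowed harm $B$ | $\Delta$ of any deterministic rule serving half the population | Mean distance from a constant when $\Delta\le0.02$ |
|---|---|---|
| 0.005 | at least 0.049 | at most 0.204 |
| 0.01 | at least 0.089 | at most 0.112 |
| 0.05 | at least 0.260 | at most 0.039 |

If one job seeker in a hundred might be harmed, no such deterministic rule can exclude a disparity of almost nine percentage points. A larger trial would not change this.

## 8 Discussion and Conclusion

We characterized the policies that can be guaranteed to provide equal opportunity when merit depends on several potential outcomes. Within this class of criteria, an agency that wants a tight guarantee has four options. It can define merit by essentially one potential outcome, find features that predict outcomes almost perfectly, be nearly certain of an untestable assumption, or randomize most decisions. Theorem 3 gives the best way to randomize.

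Our results do not cover criteria that condition on predicted benefit, as in [19]. The policy results assume finitely many outcome values. The learning results assume known propensities and a known feature distribution, and we have not optimized their dependence on $\kappa$ and $\lambda_h$. Whether a worst-case guarantee should be demanded is a normative question, and $G(1)-G(\varepsilon)$ measures what it costs.

## A Omitted Proofs

### Proof of Theorem 1

Call a function *additive* if it has the form $\sum_kF_k(y_k)$, with each $F_k$ real-valued, Borel and integrable. Its mean is the same under all couplings. We use Kellerer's duality theorem [14]: for bounded Borel $f$ on a finite product of Polish spaces, $\sup_{\gamma\in\Pi}\int f\,d\gamma$ is the infimum of the means of additive functions that dominate $f$ pointwise. On finite spaces this is linear programming duality.

For single-world $S$, the value $\gamma(S)$ does not depend on $\gamma$, and $|\gamma(M)-\gamma(S)|\le\gamma(M\triangle S)$. Hence $\omega\le2\delta$.

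The empty and sure events give

$$\delta\le\min\{\sup\gamma(M),\,1-\inf\gamma(M)\}\le(1+\omega)/2 .$$

This proves the left inequality when $\omega\ge1/2$. Otherwise fix $\omega<\omega'<1/2$. It suffices to show $\delta\le3\omega'/2$.

*Step 1: normalization.* Let $f=1_M$. Duality applied to $f$ and $-f$ gives additive $F$ and $D=\sum_kD_k$ with

$$F\le f\le F+D,\qquad \mathbb ED<\omega' .$$

Since $D\ge0$, each $D_k$ is bounded below. Choose $y_k^*$ nearly minimizing $D_k$, and replace $D_k$ by $\max\{D_k,D_k(y_k^*)\}$. This raises $D$ by an arbitrarily small amount, so the display is preserved. Now $r=D(y^*)$ is the minimum of $D$, and $0\le r<\omega'<1/2$. We can therefore write

$$D(y)=r+(1-2r)\,e(y),\qquad e(y)=\sum_ke_k(y_k),\qquad e_k\ge0,\quad e_k(y_k^*)=0 .$$

Because $\omega'<1/2$,

$$\mathbb Ee\le\frac{\omega'-r}{1-2r}\le\omega' .$$

Complementing $M$ changes neither $\omega$ nor $\delta$. Replacing $(f,F)$ by $(1-f,\,1-F-D)$ if necessary, we may assume $f(y^*)=0$.

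For a set $I$ of coordinates, let $y^I$ agree with $y$ on $I$ and with $y^*$ elsewhere. Let $V_k$ be the set of values $y_k$ for which $f(y^{\{k\}})=1$.

*Step 2: if $e(y)<1$, then $f(y)=\sum_k1[y_k\in V_k]$.* Let $I,I'$ be disjoint. An additive function has the same total on the pair $y^{I\cup I'},y^*$ as on the pair $y^I,y^{I'}$. So, with $\phi=f-F\in[0,D]$,

$$f(y^{I\cup I'})+f(y^*)-f(y^I)-f(y^{I'})=\big[\phi(y^{I\cup I'})+\phi(y^*)\big]-\big[\phi(y^I)+\phi(y^{I'})\big].$$

Each bracket is nonnegative and at most $2r+(1-2r)e(y)<1$. The left side is an integer, so it is zero. Induction on the number of coordinates proves the claim.

*Step 3: a constraint across coordinates.* Let $a_k=\sup_{v\in V_k}(1-e_k(v))_+$, with $a_k=0$ if $V_k$ is empty. We claim that $\sum_ka_k\le1$.

Let $I=\{k:a_k>0\}$. The claim is immediate if $|I|\le1$. Otherwise choose any $y_k\in V_k$ for $k\in I$. Then

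$$F(y^{\{k\}})\ge1-D(y^{\{k\}})=r+(1-2r)(1-e_k(y_k)).$$

Using $F(y^*)\le0$ and $|I|\ge2$,

$$1\ge F(y^I)=\sum_{k\in I}F(y^{\{k\}})-(|I|-1)F(y^*)\ge2r+(1-2r)\sum_{k\in I}(1-e_k(y_k)).$$

Thus $\sum_{k\in I}(1-e_k(y_k))\le1$. Taking suprema proves the claim.

*Step 4: weights on the coordinates.* Put $p_k=\frac32-\frac1{2a_k}$ if $a_k>1/3$, and $p_k=0$ otherwise. Each $p_k$ is at most $1$. By Step 3, at most two are positive. If $p_j$ and $p_k$ both are, then $1/a_j+1/a_k\ge4$, so $p_j+p_k\le1$. We may therefore increase the $p_k$ to a probability vector, which satisfies

$$(1-p_k)\,a_k\le(1-a_k)/2 .$$

On $V_k$ we have $(1-e_k)_+\le a_k$ and $e_k\ge1-a_k$. Consequently

$$(1-p_k)(1-e_k)_+1_{V_k}\le e_k/2 .\tag{6}$$

*Step 5: averaging.* Let $S_k=\{y:y_k\in V_k\}$. By Step 2, if $y\in M\triangle S_k$, then either $e(y)\ge1$ or $y_j\in V_j$ for some $j\ne k$. Since $e_j+(1-e_j)_+\ge1$, it follows that

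$$1_{M\triangle S_k}(y)\le e(y)+\sum_{j\ne k}(1-e_j(y_j))_+1[y_j\in V_j].$$

The right side is additive, so its mean bounds $\sup_\gamma\gamma(M\triangle S_k)$, and hence $\delta$. Average over $k$ with weights $p_k$ and apply (6):

$$\delta\le\mathbb Ee+\sum_j(1-p_j)\,\mathbb E\big[(1-e_j)_+1_{V_j}\big]\le\tfrac32\,\mathbb Ee\le\tfrac32\,\omega' .$$

*Sharpness.* Let $M$ be the majority of three fair bits. Markov's inequality and symmetry give $1/4\le\gamma(M)\le3/4$. Both bounds are attained, by the uniform law on $\{000,110,101,011\}$ and by its bitwise complement. So $\omega=1/2$, and both constant events are at distance $3/4$. The uniform laws on $\{100,011\}$ and on $\{000,111\}$ show that the two nonconstant events of the first coordinate are at distance $1$. The other coordinates are symmetric, so $\delta=3/4$.

For the other constant, let $y_0$ be fair, let $y_1$ be Bernoulli$(p)$ with $0<p\le1/2$, and let $M=\{y_0\ne y_1\}$. Then $\omega=2p$, and $S=\{y_0=1\}$ shows $\delta\le p$. ∎

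### Proof of Proposition 1

We have $\mathrm{TPR}_a\le t$ in every world exactly when $\mathbb E_a[q(z-t)]\le0$ for all $l\le q\le u$. Functions with $\mathbb E_aq=0$ satisfy this trivially. The supremum over $q$ is $C_a(z-t)$. The lower bound is symmetric.

Since $\max(uv,lv)=lv+wv_+$, for $s\le t$ we have

$$C_a(z-t)+C_a(s-z)=\mathbb E_a\big[w\operatorname{dist}(z,[s,t])\big]-(t-s)\mathbb E_al .$$

This gives (4). At the sharp bounds, both terms on the left vanish by continuity in $s$ and $t$.

Finally, $q$ can be chosen separately in each group. So the sharp bounds satisfy $\Delta(z)=\max_{a\ne a'}(t_a-s_{a'})$, which gives the last claim. ∎

### Proof of Theorem 2

(i) Take any $\varepsilon$-certificate with windows in $[0,1]$. For $a\ne a'$,

$$t_a-s_a\le(t_a-s_{a'})+(t_{a'}-s_a)\le2\varepsilon .$$

So the convex hull of all the windows has length at most $2\varepsilon$. Let $c$ be its midpoint. Then $|z-c|\le\operatorname{dist}(z,[s_a,t_a])+\varepsilon$, and (4) gives

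$$\mathbb E_a[w|z-c|]\le2\varepsilon\,\mathbb E_al+\varepsilon\,\mathbb E_aw=\varepsilon\,\mathbb E_a[l+u].\tag{7}$$

Average over groups, using the sharp bounds and $\varepsilon=\Delta(z)$.

(ii) Assumption 1 and Theorem 1 give $w\ge B\omega\ge\frac23B\delta$. Apply (i).

(iii) Theorem 1 gives $w\le2\delta$. By the equality case of (4), each sharp window has length at most $\mathbb E_aw/\mathbb E_al\le2\,\mathbb E_a\delta/\mathbb E_al$. Between two worlds, a pairwise disparity changes by at most the sum of two window lengths. ∎

### Proof of Corollaries 1 and 2

If $M$ is single-world, then $w=0$. Otherwise $\delta>0$ almost surely by (2), and Theorem 2(ii) applies. This proves Corollary 1.

The function $\Delta$ is a supremum of linear functionals, so $G$ is concave. Replacing $z$ by $b+\varepsilon(z-b)$ multiplies both $\Delta$ and $g$ by $\varepsilon$. Since $\Delta\le1$, this gives $G(\varepsilon)\ge\varepsilon G(1)$.

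If $w\ge\kappa$ and $\mathbb Ez=b$, then $|b-c|\le\mathbb E|z-c|$, so

$$g(z)\le\mathbb E|z-b|\le2\,\mathbb E|z-c|\le4\Delta(z)/\kappa .\tag{8}$$

For deterministic $z$, we have $\mathbb E|z-c|=b(1-c)+(1-b)c\ge\min(b,1-b)$, and the last claim follows. ∎

### Proof of Proposition 2

The worlds in question are $q=q_0+w\sigma/2$, where $q_0=(l+u)/2$ and $\sigma=\sigma(X)\in[-1,1]$. Let $c=\mathrm{TPR}_1(z;q_0)$ and $\beta=\mathrm{TPR}_2(z;q_0)-c$, so $|\beta|\le\varepsilon$. Define linear functionals

$$\phi_a(\sigma)=\frac{\mathbb E_a[w\sigma(z-c)]}{2\pi_a},\qquad\psi_a(\sigma)=\frac{\mathbb E_a[w\sigma]}{2\pi_a}\in[-1,1].$$

Then $\mathrm{TPR}_1-c=\phi_1/(1+\psi_1)$ and $\mathrm{TPR}_2-c=(\beta+\phi_2)/(1+\psi_2)$. Clearing denominators, and using continuity where one vanishes,

$$|\phi_1(1+\psi_2)-(\beta+\phi_2)(1+\psi_1)|\le4\varepsilon .$$

The odd and even parts in $\sigma$ obey the same bound. Hence $|\phi_1-\phi_2|\le5\varepsilon$ and $|\phi_1\psi_2-\phi_2\psi_1|\le5\varepsilon$. With $\psi=\psi_2-\psi_1$, it follows that $|\phi_a\psi|\le10\varepsilon$ for both $a$.

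Write $\|\cdot\|$ for the supremum over $\sigma$. We claim $\|\phi_a\|\|\psi\|\le5\|\phi_a\psi\|$. We may assume both norms on the left are nonzero and rescale them to $1$. Let $Q=\|\phi_a\psi\|$, and choose sign functions with $\phi_a(\sigma)=1$ and $\psi(\sigma')=1$. Then $|\psi(\sigma)|\le Q$ and $|\phi_a(\sigma')|\le Q$. The values of $\phi_a\psi$ at $(\sigma\pm\sigma')/2$ differ by $(1+\psi(\sigma)\phi_a(\sigma'))/2$. So $2Q\ge(1-Q^2)/2$, which forces $Q\ge1/5$.

Thus $\|\phi_a\|\|\psi\|\le50\varepsilon$. The result follows from $\|\psi\|=\nu/2$ and $\|\phi_a\|\ge\mathbb E_a[w|z-c|]/2$. ∎

### Proof of Proposition 3

Let $r_a=\mathbb E_az$ and $v_a=\operatorname{Cov}(\tau,z\mid A=a)$. When the probability of harm is $\eta$, we have $q=\tau+\eta$, and the signed disparity is

$$D(\eta)=(r_1-r_2)+\frac{v_1}{\bar\tau_1+\eta}-\frac{v_2}{\bar\tau_2+\eta}.$$

If $D$ vanishes at $0,B/2,B$, then the quadratic $D(\eta)(\bar\tau_1+\eta)(\bar\tau_2+\eta)$ vanishes identically. Evaluating it at $\eta=-\bar\tau_a$ gives $v_a=0$, and then $r_1=r_2$.

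So the linear map from $(r_1-r_2,v_1,v_2)$ to the three disparities is invertible, and its coefficients depend only on $\bar\tau_1,\bar\tau_2,B$. All three inputs are therefore $O(\varepsilon)$. By the law of total covariance, $|g(z)|=|\operatorname{Cov}(\tau,z)|\le\max_a|v_a|+|r_1-r_2|$. ∎

### Proof of Theorem 3

The feasible set is nonempty, bounded, closed and convex in $L^2$. It is therefore weakly compact, and a maximizer exists.

The value $\max\{\mathbb E[\tau z]:\mathbb Ez=b',\ \Delta(z)\le\varepsilon\}$ is finite and concave for $b'\in[0,1]$. Let $\theta$ be a supergradient at $b$. Then $z^*$ maximizes $\mathbb E[(\tau-\theta)z]$ over all $\varepsilon$-certifiable policies. By Proposition 1, its restriction to group $a$ maximizes $\mathbb E_a[(\tau-\theta)z]$ subject to $C_a(z-t_a)\le0$ and $C_a(s_a-z)\le0$.

If $s_a<t_a$, the constant $(s_a+t_a)/2$ satisfies both convex constraints strictly, since $\mathbb E_al>0$. Slater's condition yields multipliers $\theta_a^\pm\ge0$ such that $z^*$ maximizes the Lagrangian. Almost surely, $z^*$ then maximizes

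$$x\mapsto Rx-\theta_a^+w\,(x-t_a)_+-\theta_a^-w\,(s_a-x)_+\qquad\text{on }[0,1].$$

The successive slopes are $R+\theta_a^-w$, $R$ and $R-\theta_a^+w$, which gives the stated rule. The case $s_a=t_a$ follows from (4).

Now suppose $W$ is atomless. Take consecutive distinct levels $x<x'$ among $0,s_a,t_a,1$, and consider the set $\{A=a,\ x<z^*<x'\}$. By Lyapunov's convexity theorem, we may replace $z^*$ there by an $\{x,x'\}$-valued function with the same integrals against $1,\tau,l,u$. On $[x,x']$, the integrands in (3) are affine in $z$ with slope $\pm l$ or $\pm u$. So the replacement preserves the budget, the gain and the certificate. Doing this on each such set completes the proof. ∎

### Proof of Proposition 4

The law of $\hat z$ is the same in all worlds. Let $\bar z$ be its pointwise mean. In each world, disparity is convex in the policy and at most $1$, so $\bar z$ has disparity at most $\varepsilon+\alpha$. Hence $\Delta(\bar z)\le\varepsilon+\alpha$. Also $\mathbb E\bar z=b$, and $g(\bar z)$ is the expected gain of the procedure. ∎

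### Proof of Theorem 4

*A uniform deviation bound.* Fix $h$ and assign one score $\xi^{(j)}$ to each cell. Let $\Lambda(v)$ be the sample mean of $\sum_jv_j1_j\xi^{(j)}$ minus its expectation. This variable has variance at most $H^2\|v\|_{L^2}^2$ and is bounded by $H\|v\|_\infty$. By Bernstein's inequality [2], with probability at least $1-2e^{-d}$,

$$|\Lambda(v)|\le H\|v\|_{L^2}\sqrt{2d/n}+\tfrac43H\|v\|_\infty\, d/n\le\rho(v)/2 .$$

The function $\rho$ is a norm on a space of dimension at most $N$. Its unit sphere has a $\frac12$-net of at most $5^N$ points, and the supremum of $|\Lambda|$ on the sphere is at most twice its maximum on the net. Take a union bound over the nets, the at most $J^N$ assignments, and $\mathcal H$. With probability at least $1-\alpha$, we get $|\Lambda(v)|\le\rho(v)$ in all cases. We work on this event.

Let $\mathrm{err}_j$ be the largest absolute error, over scores, in the sample mean of the score times $1_j$. Since $\rho$ is unchanged by flipping signs of coordinates, $\sum_j|v_j|\,\mathrm{err}_j\le\rho(v)$. Each of $\hat\tau_j,\hat u_j,\hat l_j$ has error at most $\mathrm{err}_j$. Hence

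$$|\hat C_{a,h}(v)-C_{a,h}(v)|\le\rho(v),\qquad\Big|\sum_j(\hat\tau_j-\tau_j)v_j\Big|\le\rho(v).\tag{9}$$

*Part (i).* In every world, $l_j\le\mathbb E[q1_j]\le u_j$. So $\mathbb P(A=a)\,C_a(v)\le C_{a,h}(v)$. By (9), the windows of any feasible point of (5) form an $\varepsilon$-certificate. Also by (9), $g(\hat z)$ is at least the optimal value of (5). That value is nonnegative, because the uniform lottery is feasible.

*Creating slack.* Given a cellwise constant $z$, windows in $[0,1]$ and $\zeta\in(0,1]$, define

$$z'=b+(1-\zeta)(z-b),$$
$$t_a'=b+(1-\zeta)(t_a-b)+\tfrac{\zeta\varepsilon}2,\qquad s_a'=b+(1-\zeta)(s_a-b)-\tfrac{\zeta\varepsilon}2 .$$

This preserves the budget and the constraints $t_a-s_{a'}\le\varepsilon$, and $g(z')=(1-\zeta)g(z)$. Since $C_{a,h}$ is sublinear and $l_j\le u_j$,

$$C_{a,h}(z'-t_a')\le(1-\zeta)\,C_{a,h}(z-t_a)-\zeta\varepsilon\lambda_h/2 .\tag{10}$$

The same holds for $s_a'-z'$.

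*Part (ii).* Let $(z,s,t)$ attain $G_h(\varepsilon)$. Each window contains a TPR and $l_j\ge0$, so we may intersect the windows with $[0,1]$ without losing feasibility. By (7), there is a $c$ within $\varepsilon$ of all endpoints with $\mathbb E|z-c|\le2\varepsilon/\kappa$. By (8), $G_h(\varepsilon)\le4\varepsilon/\kappa$.

Each of $z'-b$, $z'-t_a'$ and $s_a'-z'$ then has supremum norm at most $1$ and mean absolute value at most $4\varepsilon/\kappa$. So $\rho$ of each is at most

$$\rho_0=3H\Big(2\sqrt{\varepsilon d/(\kappa n)}+d/n\Big).$$

Set $\zeta=4\rho_0/(\varepsilon\lambda_h)$. If $\zeta\le1$, then (9) and (10) show that $(z',s',t')$ is feasible in (5). Therefore

$$g(\hat z)\ge g(z')-2\rho_0\ge G_h(\varepsilon)-\frac{18\rho_0}{\kappa\lambda_h}.$$

If $\zeta>1$, then $G_h(\varepsilon)\le4\varepsilon/\kappa\le16\rho_0/(\kappa\lambda_h)$, and the same bound follows from $g(\hat z)\ge0$.

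When $d\le\varepsilon n$, we have $\rho_0\le9H\sqrt{\varepsilon d/(\kappa n)}$, which gives the claim. When $d>\varepsilon n$, use $G_h(\varepsilon)-g(\hat z)\le4\varepsilon/\kappa$.

*Part (iii).* Let $z^*$ be optimal, with sharp windows $[s_a,t_a]$, and let $z_n=\mathbb E[z^*\mid h_n]$. Then $\mathbb Ez_n=b$. Apply bounded martingale convergence to $z^*$ and to the conditional means of the finitely many scores. This gives

$$g(z_n)\to G(\varepsilon),\qquad\lambda_{h_n}\to\min_a\mathbb E[l\,1_{A=a}]>0,$$
$$C_{a,h_n}(z_n-t_a)\to\mathbb P(A=a)\,C_a(z^*-t_a)\le0,$$

and likewise for $s_a-z_n$. Fix $\zeta\in(0,1]$. Since $d/n\to0$, (9) and (10) make $z_n'$ feasible for all large $n$. So $g(\hat z)\ge(1-\zeta)G(\varepsilon)-o(1)$. Let $\zeta\to0$. ∎

### Proof of Theorem 5

Let $p=\varepsilon/4$ and $\eta=\frac18\min\{1,\sqrt{m/(pn)}\}$. Let $A$ and $T$ be independent fair bits, independent of $X$. Give mass $1-p$ to $X=0$ and mass $p/(2m)$ to each point $(i,\pm)$, for $i=1,\dots,m$. For $\sigma\in\{-1,1\}^m$, set

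$$\mu_0\equiv\tfrac14,\qquad\mu_1(0)=\tfrac12,\qquad\mu_1(i,\pm)=\tfrac12\pm\sigma_i\eta .$$

Then $l=\tau$, $w=1/4$ and $\mathbb E_a\tau=1/4$. Inverse propensity scores are bounded by $2$. This gives the stated constants.

Let $z_\sigma$ equal $1/2$ at $X=0$ and $(1\pm\sigma_i)/2$ at $(i,\pm)$. It has mean $1/2$. In every world, $|\mathrm{TPR}_a-\frac12|\le(p/2)/(1/4)=2p$. So $\Delta(z_\sigma)\le\varepsilon$ and $G(\varepsilon)\ge g(z_\sigma)=p\eta/2$.

For an output $\hat z$, let $\hat\sigma_i\in[-1,1]$ be $\hat z(i,+)-\hat z(i,-)$, averaged over the two groups. Since $\hat z$ has mean $1/2$,

$$Q:=g(z_\sigma)-g(\hat z)=\frac{p\eta}{2m}\sum_i(1-\sigma_i\hat\sigma_i)\in[0,p\eta].$$

Flipping $\sigma_i$ changes the law of the sample by a Kullback–Leibler divergence of

$$n\cdot\frac p{2m}\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{6np\eta^2}m\le\frac6{64}.$$

By Pinsker's inequality, the total variation distance is below $1/4$. For uniformly random $\sigma$, it follows that $\mathbb E[\sigma_i\hat\sigma_i]\le1/4$, so $\mathbb EQ\ge3p\eta/8$. Since $Q\le p\eta$, we get $\mathbb P(Q\ge p\eta/8)\ge2/7$. The same bound therefore holds for some fixed $\sigma$. Finally, $p\eta/8\ge\frac1{256}\min\{\varepsilon,\sqrt{\varepsilon m/n}\}$. ∎
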